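# Show It Again: The Complexity of Repeating One Item to One User

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system that aims at revenue must decide when to repeat a suggestion. In the model of Lu, Chen, Li and Lakshmanan, each repetition offers another chance of a sale, but it also adds to a memory that fades harmonically and depresses later adoption. Their NP-hardness proof has many users and items contend for slots and stock. We ask what remains with one user and one item, when the only decision is which of $T$ time steps to use. We show that this problem is NP-hard when the saturation factor is part of the input. We give a polynomial-time approximation scheme, and a second scheme that finds a $(1-\epsilon)$-approximation in time $2^{O(\log^3(T/\epsilon))}$, up to a polynomial in the input length. Our main result is that the exponent 3 is optimal under the Exponential Time Hypothesis (ETH). For every fixed saturation factor in $(0,1)$, ETH rules out a $(1-T^{-2})$-approximation in time $2^{o(\log^3T/(\log\log T)^9)}$. Thus ETH excludes a fully polynomial scheme, although one exists when memory fades geometrically.

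## 1 Introduction

A seller who recommends a product today can recommend it again tomorrow. Lu et al. [14] built this choice into RevMax, the problem of planning recommendations over a horizon to maximize expected revenue. Prices and adoption probabilities vary with time, a user buys at most once from a class of items, and repetition causes *saturation*. A recommendation made $d$ steps ago contributes $1/d$ to the user's memory, and each unit of memory multiplies the adoption probability by a factor $\beta$.

RevMax is NP-hard, but the proof in [14] does not use saturation. It encodes a timetable in the display and capacity constraints. This leaves a more basic question: *is it hard to decide when to repeat one item to one user?* The constraints then disappear. Without saturation, the problem is solved by backward induction in $T$ steps. With saturation, every pair of recommendations interacts, though only through one smooth function of their distance.

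We find that the problem is hard, and that the time needed to approximate it accurately has an unusual form. Our contributions are as follows.

- We prove that RevMax is NP-hard with one user and one item (§3). The reduction takes $\beta$ as part of the input and uses exponentially precise numbers. In particular, RevMax stays NP-hard when each item forms its own class, which was asked in [14].
- We give $(1-\epsilon)$-approximation algorithms for this case with running times $T^{O(1/\epsilon)}$ and $2^{O(\log T\cdot\log^2(T/\epsilon))}$, each up to a polynomial in the input length (§4).
- Assuming ETH, we show that for every fixed $\beta\in(0,1)$ and $\epsilon=T^{-2}$, the second running time is optimal up to a factor $(\log\log T)^9$ in the exponent (§5).

The three logarithms have separate origins. The past splits into about $\log T$ age groups, each group acts on the future through about $\log(T/\epsilon)$ moments, and each moment takes about $\log(T/\epsilon)$ bits. The lower bound shows that one sequence of recommendations can use nearly all of this capacity at once.

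## 2 Background and Related Work

The saturation model of [14] is inspired by Das Sarma et al. [4], whose memory decays geometrically and whose NP-hardness result uses many items. Satiation also appears in bandit models [13] and in multi-product assortment planning [9]. Darmasubramanian et al. [3] schedule identical ads nearly optimally in continuous time, under geometric decay and with rewards that do not otherwise depend on the time. We know of no earlier result on the complexity of the one-item problem with harmonic memory.

After linearization, our problem resembles placing repelling charges on a line. Navarro and Emmerich [15] prove that selecting sites for equal charges is NP-hard in the plane, and note that it is polynomial on a line. Our hardness on the line comes from weights that vary with position. Lemma 2 is a stability version of the classical fact that convex repulsion favors even spacing [10].

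Our algorithms adapt known summaries. One combines multipole expansions [8] with the usual trimming of dynamic programs. The other uses dyadic landmarks, as in streaming algorithms for windowed and decayed sums [2, 5, 7]. Related quasi-polynomial upper bounds are known for thermal states of long-range chains [1]. Our lower bound lays wires at geometrically growing scales, in the spirit of Kisfaludi-Bak's embedding of grids in the hyperbolic plane [12]. The main difficulty here is that all wires lie on one line and interact with each other.

## 3 Revenue Maximization for One User and One Item

### 3.1 Problem Setting and Definition

The input consists of a rational $\beta\in(0,1)$ and, for each $t\in[T]=\{1,\dots,T\}$, a rational price $p_t\ge0$ and adoption probability $q_t\in[0,1]$. A *strategy* is a set $S\subseteq[T]$.

**Definition 1 (Revenue Function [14]).** The memory at time $t$ is $M_S(t)=\sum_{\tau\in S,\,\tau<t}1/(t-\tau)$, and
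$$\mathit{Rev}(S)=\sum_{t\in S}p_tq_t\,\beta^{M_S(t)}\prod_{\tau\in S,\,\tau<t}(1-q_\tau).$$

**Problem 1 (1-RevMax).** Find a strategy that maximizes $\mathit{Rev}$.

**Example 1.** Let $T=3$, $p=(0,0,1)$ and $q=(\frac12,\frac12,1)$. Put $a=\sqrt\beta/2$ and $b=\beta/2$. Adding step 1 to $\{3\}$ changes the revenue by $-(1-a)$. Adding it to $\{2,3\}$ changes the revenue by $-b(1-a)$, which is larger. So $\mathit{Rev}$ is not submodular, contrary to Theorem 2 of [14], and we make no use of that theorem.

### 3.2 Hardness of Revenue Maximization

**Theorem 1.** *1-RevMax, with $\beta$ part of the input, is NP-hard.*

We first give three lemmas, which are used again in §5. For a set $Y\subseteq[T_0-1]$, weights $w_y\in[0,2]$ and numbers $h_y$, define for $S\subseteq Y$
$$\Phi(S)=\sum_{y\in S}h_y-\sum_{y,z\in S,\ z<y}w_yK(y,z),\qquad K(y,z)=\frac1{y-z}-\frac1{T_0-z}.$$

**Lemma 1 (Linearization).** *Let $L\ge T_0$ be a sufficiently large integer, and let $|h_y|\le L$ for all $y$. Maximizing $\Phi$ to additive error $1/L$ reduces to finding a $(1-L^{-18})$-approximation for an instance of 1-RevMax with $O(\log L)$-bit numbers. We may take either*

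*(a) $T=T_0$ and $\beta=1-L^{-11}$, or*

*(b) any fixed $\beta\in(0,1)$, with $L^9\le T\le L^{12}$.*

*The reduction takes time polynomial in $T$, $\log L$ and the length of the data.*

*Proof.* Raise each $w_y$ to at least $L^{-4}$, which changes $\Phi$ by $O(L^{-2})$. Let $\Delta=1$ in case (a), and $\Delta=\lceil L^{10}\ln(1/\beta)\rceil$ in case (b). Then $\theta=\ln(1/\beta)/\Delta$ lies in $[L^{-11},L^{-10}]$. Put $\kappa=L^{-5}$ and $T=\Delta T_0$.

Give step $T$ price 1 and probability 1. For $y\in Y$, give step $\Delta y$ the probability $q$ and price $p$ defined by
$$1-q=(1-\kappa w_y)\,e^{\theta/(T_0-y)},\qquad pq=\kappa(w_y+\theta h_y).$$
Then $\kappa w_y/2\le q\le\kappa w_y$ and $0<p\le4$. All other steps have probability zero. Adding step $T$ or deleting a step of probability zero never lowers the revenue, so it suffices to consider strategies $\Delta S\cup\{T\}$ with $S\subseteq Y$.

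Let $P_y=\prod(1-\kappa w_z)$ and $N_y=\sum K(y,z)$, both over $z\in S$ with $z<y$. Step $\Delta y$ earns $\kappa P_y(w_y+\theta h_y)e^{-\theta N_y}$. Step $T$ earns $\prod_{y\in S}(1-\kappa w_y)=1-\sum_{y\in S}\kappa w_yP_y$. Since $P_y=1-O(\kappa L)$ and $0\le N_y\le L$,
$$\mathit{Rev}=1+\kappa\sum_{y\in S}P_y\big((w_y+\theta h_y)e^{-\theta N_y}-w_y\big)=1+\kappa\theta\big(\Phi(S)+O(L^{-2})\big).$$
As $\mathit{Rev}\le2$ and $\kappa\theta\ge L^{-16}$, a relative loss of $L^{-18}$ in revenue costs $O(L^{-2})$ in $\Phi$. Rounding the instance to $O(\log L)$ bits costs no more. ∎

A *chain* is a sequence of spins $\sigma_1,\dots,\sigma_m\in\{\pm1\}$. It has a *wall* at $l$ if $\sigma_l=\sigma_{l+1}$. A chain without walls is *aligned*. It then satisfies $\sigma_i=(-1)^ix$ for some $x\in\{\pm1\}$, which we call its *bit*. Write $\eta_m=1/(72(1+\ln m))$.

**Lemma 2 (Rigidity).** *Let $\rho\in\{1,2\}$ and $|s_i-1|,|r_i-1|\le\eta_m$, with all $s_i=1$ if $\rho=1$. Then $\sum_{i<j}s_ir_j\sigma_i\sigma_j/(j-i)^\rho$ exceeds its value on an aligned chain by at least $1/2$ per wall.*

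*Proof.* Suppose first that all $s_i=r_i=1$. For integers $d\ge1$ we have $d^{-\rho}=\sum_{\ell\ge2}c_\ell(\ell-d)_+$, where $c_\ell\ge0$ is the second difference of $d^{-\rho}$ at $\ell$, and $c_2\ge1/3$. Also
$$\ell m+2\sum_{i<j}(\ell-(j-i))_+\,\sigma_i\sigma_j=\sum_W\Big(\sum_{i\in W\cap[m]}\sigma_i\Big)^2,$$
where $W$ ranges over all windows of $\ell$ consecutive integers. An aligned chain minimizes every square. The term $\ell=2$ alone contributes an excess of $2c_2\ge2/3$ per wall.

In general, put $x_i=(-1)^i\sigma_i$. Then $x_ix_j-1=-x_j\sum_{i\le l<j}(x_{l+1}-x_l)$, and a summand is $\pm2$ at a wall and zero elsewhere. So the perturbation of the coefficients changes the excess by at most
$$\sum_{\text{walls }l}\ 2\sum_{j>l}\Big|\sum_{i\le l}\frac{(-1)^i(s_ir_j-1)}{(j-i)^\rho}\Big|.$$
The inner sum is at most $6\eta_m/(j-l)$ in absolute value. For $\rho=1$ this holds because it alternates, and for $\rho=2$ it holds by the triangle inequality. The change is therefore at most $1/6$ per wall. ∎

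**Lemma 3 (Shielding).** *For large even $\nu$ and $m=\nu^4$, one can compute in time $\nu^{O(1)}$ numbers $\xi_1,\dots,\xi_m$ with $|\xi_i-1|\le32/\nu$ such that $\sum_i(-1)^i\xi_iP(i)=0$ for every polynomial $P$ of degree less than $\nu$.*

*Proof.* This is a linear program. By duality, it is feasible if $|\sum_i(-1)^iP(i)|\le(32/\nu)\sum_i|P(i)|$ for all such $P$. Normalize so that $\max_{[1,m]}|P|=1$. Since $m$ is even, the left side is at most the total variation of $P$ on $[1,m]$, which is at most $2\nu$. Markov's inequality for polynomials gives $|P'|\le2\nu^2/(m-1)$ on $[1,m]$. Hence $|P(i)|\ge1/2$ for at least $\nu^2/8$ indices $i$, and the right side is at least $2\nu$. ∎

*Proof (of Theorem 1).* We reduce from Max-Cut [6] on a graph $([n],\mathcal E)$ with $n$ large. Set
$$\nu=2n^3,\quad m=\nu^4,\quad G=100n^2m^2,\quad T_0=(n+2)G,\quad \gamma=T_0^{-6n^2}.$$
Vertex $b$ gets a chain at positions $bG+1,\dots,bG+m$, and $Y$ is the set of all these positions. Encode $S\subseteq Y$ by $\sigma_y=1$ for $y\in S$ and $\sigma_y=-1$ otherwise. For any weights, we can choose $|h_y|\le2T_0$ to cancel the linear terms, so that
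$$\Phi=\text{const}-E/4,\qquad E(\sigma)=\sum_{z<y}w_yK(y,z)\sigma_z\sigma_y.$$

**Choosing the weights.** Let $f_a(y)=\sum_{i\le m}(-1)^iK(y,aG+i)$. We put $w_{bG+j}=\xi_j+\gamma(-1)^ju_{b,j}$, where $u_{b,j}=0$ for $j\ge b$ and
$$\sum_{j<b}u_{b,j}\,f_a(bG+j)=\mathbf 1[ab\in\mathcal E]\qquad\text{for all }a<b.\tag{1}$$

We claim that (1) has a solution with $|u_{b,j}|\le T_0^{5n^2}$. Let $y_j=bG+j$. First we show that $\det(\partial_zK(y_j,z_a))_{a,j<b}\ne0$ whenever $z_1<\dots<z_{b-1}<y_1$. Otherwise some nontrivial combination
$$\sum_{j<b}v_j\,\partial_zK(y_j,z)=\int_0^\infty se^{sz}\sum_{j<b}v_j\big(e^{-sy_j}-e^{-sT_0}\big)\,ds$$
would have $b-1$ zeros below $y_1$. A nonzero sum of $b$ exponentials has at most $b-1$ real zeros, and a Laplace transform has no more zeros than its integrand has sign changes [16, Part V]. Our exponential sum vanishes at $s=0$, so the transform has at most $b-2$ zeros, a contradiction. By continuity, these determinants all have the same sign.

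Each $f_a$ is a sum of differences $K(\cdot,z+1)-K(\cdot,z)$, and each difference is an integral of $\partial_zK$. By multilinearity, the determinant of (1) is a sum of nonzero rationals of equal sign, each with denominator at most $T_0^{4n^2}$. The entries of (1) lie in $[0,1]$, because $K(y,\cdot)$ is increasing with values in $[0,1]$. Cramer's rule proves the claim. In particular, $|w_y-1|\le\eta_m$.

**Correctness.** Set aside the terms $w_y\sigma_z\sigma_y/(y-z)$ within chains. Every other term of $E$ is at most $4/G$ in absolute value, and together they are at most $1/50$. By Lemma 2, a configuration with a wall is worse than every aligned one by more than $1/4$.

Now suppose all chains are aligned, with bits $x_b$. Chains $a<b$ contribute
$$x_ax_b\Big(\gamma\mathbf 1[ab\in\mathcal E]+\sum_j(-1)^j\xi_jf_a(bG+j)\Big).$$
For $z$ in chain $a$, a geometric series shows that $j\mapsto K(bG+j,z)$ is within $2^{-\nu}$ of a polynomial of degree less than $\nu$ on $[m]$. By Lemma 3, the last sum is at most $2m^22^{-\nu}$ in absolute value. Since $\log(1/\gamma)=O(n^2\log n)$, we get
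$$E=\text{const}+\gamma\sum_{ab\in\mathcal E}x_ax_b\ \pm\ \gamma/4.$$
Values of the sum differ by even integers, so any configuration within $\gamma$ of the minimum describes a maximum cut. Apply Lemma 1(a) with $L=4/\gamma$. Both $T_0$ and $\log L$ are polynomial in $n$. ∎

## 4 Approximation Algorithms

**Theorem 2.** *For $T\ge2$ and $\epsilon\in(0,1/2]$, a $(1-\epsilon)$-approximation for 1-RevMax can be found in time*
$$\min\big\{T^{O(1/\epsilon)},\ 2^{O(\log T\cdot\log^2(T/\epsilon))}\big\}$$
*times a polynomial in the input length.*

**Definition 2 (Memory Automaton).** An *$\epsilon$-automaton* reads the bits $\mathbf 1[t\in S]$ in time order and changes state deterministically. Its state before step $t$ determines a number $\tilde M_S(t)$ with $M_S(t)\le\tilde M_S(t)\le(1+\epsilon)M_S(t)$.

**Lemma 4.** *Given the transitions and estimates of an $\epsilon$-automaton, one can find a $(1-2\epsilon)$-approximation in time polynomial in the automaton's size, the input length and $\log(1/\epsilon)$.*

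*Proof.* Define $\widetilde{\mathit{Rev}}\le\mathit{Rev}$ by replacing $M$ with $\tilde M$. Let $\zeta^0$ and $\zeta^1$ be the successors of state $\zeta$ on bits 0 and 1. Starting from $V_{T+1}=0$, the recursion
$$V_t(\zeta)=\max\big\{V_{t+1}(\zeta^0),\ \ p_tq_t\beta^{\tilde M(\zeta)}+(1-q_t)V_{t+1}(\zeta^1)\big\}$$
maximizes $\widetilde{\mathit{Rev}}$.

Let $S^*$ be optimal for $\mathit{Rev}$, and form $S'$ by keeping each of its steps independently with probability $1/(1+\epsilon)$. Deleting steps can only increase the product in Definition 1. By Jensen's inequality, $\mathbb E\,\beta^{(1+\epsilon)M_{S'}(t)}\ge\beta^{M_{S^*}(t)}$, also when conditioned on $t\in S'$. Hence $\mathbb E\,\widetilde{\mathit{Rev}}(S')\ge\mathit{Rev}(S^*)/(1+\epsilon)$. Rounding the powers of $\beta$ down loses at most a further factor $1-\epsilon$. ∎

*Proof (of Theorem 2).* We build two $\epsilon$-automata and then halve $\epsilon$.

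**Moments.** Before step $t$, group the past recommendations by their age $a=t-\tau$, with group $j$ containing the ages $2^{j-1}\le a<2^j$. Put $v=1-a/2^j\in(0,1/2]$. For every $s\ge0$,
$$\frac1{s+a}=\sum_{i\ge0}\frac{2^{ji}}{(s+2^j)^{i+1}}\,v^i,$$
and all coefficients lie in $[0,1]$. Let $J=\lceil\log_2(16T^3/\epsilon)\rceil$ and $\delta=\epsilon/(4JT^3)$. The *signature* of a history lists, for each group and each $i<J$, the sum of $v^i$ over the group, rounded down to a multiple of $\delta$. There are $2^{O(\log T\log^2(T/\epsilon))}$ signatures. Two histories with the same signature contribute amounts of memory that differ by at most $TJ\delta+4T2^{-J}\le\epsilon/(2T^2)$, at time $t$ and at all later times.

A state is a representative history, one for each reachable signature. A transition appends the new bit and moves to the representative of the resulting signature. The accumulated error is at most $\epsilon/(2T)$. The representative is empty exactly when the true history is, and then we output 0. Otherwise $M_S(t)\ge1/T$, and we output the representative's memory plus $\epsilon/(2T)$.

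**Landmarks.** Let $c=\lceil8/\epsilon\rceil$ and $\theta=1-2/c$. Let $2^{v(i)}$ be the largest power of 2 dividing $i$, and put $\Lambda(n)=\{i\in[n]:n-i<c\,2^{v(i)}\}$. This set has size $O(c\log T)$, and $\Lambda(n+1)\subseteq\Lambda(n)\cup\{n+1\}$.

For $i\in[n]$, the least $i^+\ge i$ in $\Lambda(n)$ satisfies $n-i^+\ge\theta(n-i)$. Indeed, $i^+=i$ if $n-i<c$. Otherwise, round $i$ up to a multiple of the least power of 2 exceeding $(n-i)/c$. The result lies in $\Lambda(n)$.

For a history $t_1<\dots<t_n<t$, the state stores $n$ and the truth value of $t_i\le\tau$ for all $i\in\Lambda(n)$ and $\tau\in\Lambda(t-1)$. The state can be updated from the next bit alone. It describes an interleaving of two sorted lists, so there are $T^{O(1/\epsilon)}$ states.

Let $\hat t_i$ be the least $\tau\in\Lambda(t-1)$ with $t_{i^+}\le\tau$, and output $\tilde M=\sum_i1/(t-\hat t_i)\ge M$. We have $t-\hat t_i\ge\theta(t-t_{i^+})$. For each integer $e\ge0$, at most $(e+1)/\theta$ indices $i$ satisfy $n-i^+\le e$. Since $1/(t-t_{n-e})$ decreases in $e$, summation by parts gives $\sum_i1/(t-t_{i^+})\le M/\theta$. Hence $\tilde M\le M/\theta^2\le(1+\epsilon)M$. ∎

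**Geometric memory.** Lemma 4 also applies if $1/(t-\tau)$ is replaced by $\lambda^{t-\tau}$ for a fixed $\lambda\in(0,1)$. The next memory value then depends only on the current value and the new bit. Rounding it up to a power of $1+\epsilon/(2T)$ at each step gives $O(T^2/\epsilon)$ states per step, and hence a fully polynomial scheme. We show next that harmonic memory behaves differently.

## 5 A Nearly Matching Lower Bound

ETH asserts that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm. By sparsification [11] and the linear-size reduction of [6], it implies the same for Max-Cut on $n$ vertices.

**Theorem 3.** *Fix a rational $\beta\in(0,1)$. Under ETH, no algorithm finds a $(1-T^{-2})$-approximation for 1-RevMax with this $\beta$ in time*
$$2^{o(\log^3T/(\log\log T)^9)},$$
*even if all prices and probabilities have $O(\log T)$ bits.*

**Overview.** We encode a graph with $k^3$ vertices in a horizon with $\log T=O(k\log^3k)$. Chains store bits, and a *register* combines $k$ chains into one number. Registers are linked into *wires* that copy this number along the timeline. There are $k$ interleaved wires at each of $k$ time scales. Every edge of the graph reads two bits from the wires, and all other interactions must cancel or be negligible.

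Throughout this section, $k$ is large and
$$\mu=k\lceil\log_2k\rceil^2,\qquad\nu=7\mu,\qquad m=(4\nu)^4.$$
In particular, $k^{O(k)}=2^{o(\mu)}$.

### 5.1 Spins and Multipoles

A *spin system* consists of sites $y\in[H]$, each with a *source amplitude* $s_y\in[0,2]$ and a *receiver amplitude* $r_y\in[0,2]$. Its energy is
$$E(\sigma)=\sum_{z<y}\frac{s_zr_y\,\sigma_z\sigma_y}{(y-z)^2}.$$

**Lemma 5.** *For large $H$, minimizing $E$ to additive error $1/H$ reduces to the problem of Lemma 1 with $L=H^{20}$.*

*Proof.* Let $B=H^4$, $T_0=L=B^5$ and $b_y=\lfloor Bs_y\rfloor+1$. For each site $y$ and each sign $\sigma_y$, create a candidate at position $B^2y+b_y\sigma_y$ with weight $1+r_y\sigma_y/2$. For sites $z<y$ with $d=y-z$, two candidates interact by
$$wK=\frac{1+r_y\sigma_y/2}{B^2d}\Big(1-\frac{b_y\sigma_y-b_z\sigma_z}{B^2d}\Big)+O(B^{-4}).$$
This equals $s_zr_y\sigma_z\sigma_y/(2B^3d^2)+O(B^{-4})$, plus terms of size $O(B^{-2})$ that each depend on only one of the two signs. Give each candidate the value $h=1/(10B)$ plus the sum of its own such terms. Then every set with one candidate per site satisfies
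$$\Phi=\text{const}-E/(2B^3)+O(H^2B^{-4}).$$

The two candidates of one site interact by at least $1/(5B)$. So any set that does not have one candidate per site can be improved by $1/(10B)-O(H/B^2)>1/L$, by adding or deleting a candidate. A set within $1/L$ of the maximum thus has one candidate per site, and its energy is within $O(H^{-2})$ of the minimum. ∎

For finitely supported signed measures $\mathsf S$ and $\mathsf R$, with $\mathsf S$ to the left of $\mathsf R$, write
$$\langle\mathsf S,\mathsf R\rangle=\iint(y-z)^{-2}\,d\mathsf S(z)\,d\mathsf R(y).$$
We write $\|\cdot\|$ for total variation. The pairing extends to the functionals $D_c^i:\phi\mapsto\phi^{(i)}(c)/i!$. The *$n$-term expansion* of $\mathsf S$ at $c$ is $\sum_{i<n}\big(\int(z-c)^i\,d\mathsf S\big)D_c^i$.

**Lemma 6.** *(i) Suppose $\mathsf S$ and $\mathsf R$ are supported within distance $w$ of $c$ and $c+d$ respectively, where $d\ge8w$. Replacing both by their $n$-term expansions at these points changes $\langle\mathsf S,\mathsf R\rangle$ by at most $32\|\mathsf S\|\|\mathsf R\|\,d^{-2}(4w/d)^n$.*

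*(ii) Any $n$-term expansion at 0 with coefficients in $[-1,1]$ is realized on any $n$ distinct integers in $[0,Z]$ by a measure of norm at most $n(Z+1)^n$.*

*Proof.* For (i), Cauchy's estimate on the polydisc of radius $d/4$ bounds the coefficient of $u^iv^j$ in $(d+v-u)^{-2}$ by $4d^{-2}(4/d)^{i+j}$. Sum over all $i,j$ with $\max(i,j)\ge n$. For (ii), the mass at a node is the expansion applied to that node's Lagrange polynomial. The absolute values of that polynomial's coefficients sum to at most $(Z+1)^{n-1}$. ∎

### 5.2 Registers

A *register* consists of $k$ chains, with chain $b$ at the sites $bg+1,\dots,bg+m$. Define
$$\mathsf S_b=\sum_i(-1)^is_{bg+i}\,\delta_{bg+i},\qquad\mathsf R_b=\sum_i(-1)^ir_{bg+i}\,\delta_{bg+i}.$$
When its chains are aligned with bits $x_b$, the register acts on other sites through the *source* $\sum_bx_b\mathsf S_b$ and the *receiver* $\sum_bx_b\mathsf R_b$. Its internal energy is a constant plus $\sum_{a<b}\langle\mathsf S_a,\mathsf R_b\rangle x_ax_b$. The next lemma lets us prescribe all three independently.

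**Lemma 7 (Programming a Register).** *There is an absolute integer $C\ge6$ such that the following holds for $g=k^C$. Prescribe the $\nu$-term expansions at 0 of all $\mathsf S_b$ and $\mathsf R_b$, and values $J_{ab}$ for $a<b$, using numbers of absolute value at most $g^{-6\nu}$. Then one can compute in polynomial time amplitudes within $\eta_m$ of 1 that realize these expansions and satisfy $\langle\mathsf S_a,\mathsf R_b\rangle=J_{ab}$.*

*Proof.* Constants hidden in this proof do not depend on $C$. We use three kinds of measures on chain $b$.

- $\mathsf A_b=\sum_i(-1)^i\xi_i\delta_{bg+i}$, from Lemma 3 with parameter $4\nu$. Its $4\nu$-term expansion is zero.
- $\mathsf S'_b$ and $\mathsf R'_b$, which have the prescribed expansions at 0. By Lemma 6(ii), their norms are at most $k^{O(\nu)}g^{-5\nu}$.
- $\mathsf U_b^i$ for $\nu\le i<4\nu$, whose $4\nu$-term expansion at $bg$ is $D^i_{bg}$. It has norm $k^{O(\nu)}$ and annihilates polynomials of degree less than $\nu$.

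Set $\mathsf S_b=\mathsf A_b+\gamma\mathsf U_b^\nu+\mathsf S_b'$, where $\gamma=k^{-O(\nu)}$ is chosen so that $\|\gamma\mathsf U_b^\nu\|=1/k$.

Fix $b$. For $n=1,\dots,b-1$ we have
$$\langle D^\nu_{(b-n)g},D^{\nu+i}_{bg}\rangle=N_i\,(ng)^{-2\nu-2-i},$$
where $N_i$ is a nonzero integer independent of $n$. Lagrange interpolation in the variable $1/n$ gives, for each $a<b$, a combination $\mathcal V_a$ of $D_{bg}^\nu,\dots,D_{bg}^{\nu+k-2}$ with
$$\langle\gamma D^\nu_{a'g},\mathcal V_a\rangle=\mathbf 1[a'=a]\qquad\text{for all }a'<b.$$
Its coefficients are at most $k^{O(\nu)}g^{2\nu+k}\le k^{O(\nu)}g^{3\nu}$ in absolute value. Let $\mathsf V_a$ be the same combination of the measures $\mathsf U_b^i$. Lemma 6(i), with $4\nu$ terms and $w=m$, together with the bounds on $\mathsf S'$ and $\mathsf R'$, gives
$$\big|\langle\mathsf S_{a'},\mathsf V_a\rangle-\mathbf 1[a'=a]\big|\le k^{O(\nu)}g^{-\nu},\qquad\big|\langle\mathsf S_{a'},\mathsf A_b+\mathsf R'_b\rangle\big|\le k^{O(\nu)}g^{-4\nu}.$$

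Now set $\mathsf R_b=\mathsf A_b+\mathsf R_b'+\sum_{a<b}c_a\mathsf V_a$. For large $C$, the equations $\langle\mathsf S_{a'},\mathsf R_b\rangle=J_{a'b}$ in the unknowns $c_a$ have a matrix within $1/2$ of the identity in operator norm. Their solution satisfies $|c_a|\le k^{O(\nu)}g^{-4\nu}$. Therefore $\|\sum_ac_a\mathsf V_a\|\le k^{O(\nu)}g^{-\nu}\le1/k$. The $\nu$-term expansions are the prescribed ones, and every amplitude is within $O(1/k)\le\eta_m$ of 1. ∎

### 5.3 Links

Registers of one scale will be placed at unit spacing. Each must respond to the register $k$ places before it, ignore the others, and also ignore one nearby site of a coarser scale.

**Lemma 8 (Links).** *For each $d\in\{\frac12,\frac32,\dots\}$, one can compute in polynomial time a functional $\mathcal R_d=\sum_{i\le2\mu}v_iD_0^i$ with $|v_i|\le k^{3\mu}$ and the following properties.*

*(i) The function $R(z)=\langle D^0_{-z},\mathcal R_d\rangle$ satisfies $R(d)=0$, and $|R(z)|\le(k^3/z)^\mu$ for $z\ge1$.*

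*(ii) For $z\in[4k]$, we have $\langle D^\mu_{-z},\mathcal R_d\rangle=\mathbf 1[z=k]$ and $\langle D^{\mu+1}_{-z},\mathcal R_d\rangle=0$. For $z>4k$, both pairings are at most $4^{-\mu}k^{O(k)}$ in absolute value.*

*Proof.* We have $R(z)=\sum_i(-1)^i(i+1)v_iz^{-i-2}$. The two pairings in (ii) are $\psi(z)=(-1)^\mu R^{(\mu)}(z)/\mu!$ and $-\psi'(z)/(\mu+1)$. We choose
$$\psi(z)=(k/z)^{2\mu}P(z),$$
where $P$ is a polynomial in $1/z$ of degree at most $8k$. Let $\|P\|$ be the sum of the absolute values of its coefficients. Integrating term by term, $R$ is a combination of $z^{-\mu},\dots,z^{-\mu-8k}$ whose coefficients have absolute sum at most $k^{2\mu}\|P\|$. Taylor's formula gives
$$R(d)=\mu k^{2\mu}\int_d^\infty P(z)\,\Omega(z)\,dz,\qquad\Omega(z)=z^{-2\mu}(z-d)^{\mu-1}.\tag{2}$$

Take $P=P_0-cP_1$, where
$$P_0=\big(1+\lambda(1-k/z)\big)\prod_{i\in[4k]\setminus\{k\}}\Big(\frac{1-i/z}{1-i/k}\Big)^2,\qquad P_1=\prod_{i\in[4k]}(1-i/z)^2.$$
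Choose $\lambda$ so that $\psi'(k)=0$. This gives $|\lambda|\le k^{O(1)}$, independently of $c$. The equalities in (ii) then hold for every $c$, and $\|P_0\|,\|P_1\|\le k^{O(k)}$.

Choose $c$ to make (2) vanish. To bound $c$, call $z\ge d$ *good* if its distance from the integers is at least $1/4$. For good $z$ we have $P_1(z)\ge k^{-O(k)}$. For all $z\ge d$ we have $P_1(z)\ge0$ and $|P_0(z)|\le k^{O(k)}$. If $z$ is not good, then $z+1/2$ is good and $\Omega(z+1/2)\ge4^{-\mu}\Omega(z)$. So the good points carry at least a fraction $1/(1+4^\mu)$ of $\int\Omega$. It follows that $|c|$ and $\|P\|$ are at most $4^\mu k^{O(k)}\le k^\mu$.

This proves the bounds on $v_i$ and $R$. The last bound in (ii) holds because $(k/z)^{2\mu}\le16^{-\mu}$ for $z>4k$. ∎

### 5.4 The Reduction

*Proof (of Theorem 3).* Take a Max-Cut instance with edge set $\mathcal E\neq\emptyset$, padded to $k^3$ vertices. With $g$ from Lemma 7, set
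$$G=2g^{43},\qquad Q=G^4,\qquad\zeta=G^{-3\mu},\qquad\omega=k^{-6}G^{-10k}.$$

**Layout.** Each edge gets one site, its *pin*, with $s=0$ and $r=1$. The pins lie at $G^{5k},2G^{5k},\dots,|\mathcal E|G^{5k}$.

For $j=0,\dots,k-1$, *level* $j$ has the unit of length $\ell_j=G^{5j+1}$. For each interval $(a\ell_j,(a+1)\ell_j)$ between 0 and the last pin, we place a register with its origin at the midpoint, stretched by the factor $G^{5j}$. Its sites lie within $g^2/G$ units of its origin. Pins and sites of higher levels lie at multiples of $Q\ell_j$, so all sites are distinct. There are $k^{O(k)}$ sites in total.

Registers $a$ and $a+k$ of one level are *linked*. Each level thus has $k$ wires, one for each residue modulo $k$. Identify the vertices with the $k^3$ triples (level, wire, chain index). Then every register holds copies of the bits of $k$ vertices. Its *value* is $X=\sum_b2^bx_b$, which determines these bits.

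**Programming.** Consider a register of level $j$, and measure lengths in units of $\ell_j$. All interactions then acquire a factor $\ell_j^{-2}\le1$. Let $d^-$ and $d^+$ be the distances from the register's origin to the nearest multiples of $Q$ on the left and on the right. Both are half-integers in $[1/2,Q]$. At its origin, we give the register's receiver and source the $\nu$-term expansions
$$-\zeta X\,\mathcal R_{d^-}\qquad\text{and}\qquad\zeta\,(XD^\mu+\alpha D^{\mu+1}).$$
The second expansion pairs with a unit mass at distance $z$ to give $\zeta F(z)$, where
$$F(z)=(\mu+1)Xz^{-\mu-2}+(\mu+2)\alpha z^{-\mu-3}.$$

We choose $\alpha$, a linear form in the register's bits, to prescribe $F(d^+)$. By default $F(d^+)=0$. For each edge $uv$, the last register of $u$'s wire before the pin adds $\zeta\omega\ell_j^2x_u$ to its prescribed value. The last register of $v$'s wire adds $-\zeta\omega\ell_j^2x_v$, where $j$ is that register's level. These registers have $d^+\le k$, and $\zeta k^{\mu+3}\le1$. So in all cases the coefficients of $\alpha$ are at most $k^{O(k)}$ in absolute value.

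Finally, if the register belongs to $n\in\{1,2\}$ links, we set $J_{bb'}=n\zeta^2G^{-2}2^{b+b'}$. Its internal energy when aligned is then a constant plus $\frac n2\zeta^2\ell_j^{-2}X^2$.

In the coordinates of Lemma 7, the coefficient of $D^i$ is multiplied by $G^i$, and only orders $i\le2\mu$ occur. Every prescribed number is therefore at most $\zeta k^{4\mu}G^{2\mu}\le g^{-6\nu}$ in absolute value, so the lemma applies.

**Interactions of aligned registers.** Call a quantity *negligible* if its absolute value is at most $\zeta^24^{-\mu}k^{O(k)}$. A sum of $k^{O(k)}$ negligible quantities is negligible, and is therefore at most $\zeta^2\omega/4$ for large $k$.

Consider an aligned register together with a pin, a site of a higher level, or another aligned register of its own level. They are at distance at least $1/2$. By Lemma 6(i), passing to expansions causes an error of at most
$$k^{O(1)}(8g^2/G)^{7\mu}=k^{O(1)}\zeta^2\big((8g^2)^7/G\big)^\mu,$$
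which is negligible. Two cases arise.

*Case 1: a pin or a site of a higher level.* At distance $d^-$ on the left, the interaction vanishes by Lemma 8(i). At distance $d^+$ on the right, it has the prescribed value. Every other such site is at distance at least $Q$, where the interaction is at most $\zeta k^{O(k)}(k^3/Q)^\mu=\zeta^2k^{O(k)}(k^3/G)^\mu$. This is negligible.

*Case 2: two registers of level $j$.* By Lemma 8(ii), linked registers with values $X$ and $X'$ contribute $-\zeta^2\ell_j^{-2}XX'$. Every other pair contributes a negligible amount.

Pins do not interact with each other. So if all chains are aligned, then
$$E=\text{const}+\zeta^2\Big(\frac12\sum_{\text{links}}\ell_j^{-2}(X-X')^2+\omega\sum_{uv\in\mathcal E}\sigma_{uv}(x_u-x_v)\ \pm\ \frac\omega4\Big).\tag{3}$$
Here $\sigma_{uv}$ is the spin of the pin, and $x_u,x_v$ are the copies that the pin reads.

**Correctness.** Let $\sigma$ have energy within $\zeta^2\omega$ of the minimum.

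Suppose $\sigma$ has a wall. Take a chain with a wall on the lowest possible level $j$, and align it. By Lemma 2, its own energy drops by at least $G^{-10j}/2$. All other sites of level $j$ or higher, and all pins, lie at multiples of $G^{5j}$ and at distance at least $(g/2)G^{5j}$ from the chain. Their total interaction with it is $O(m/g)\,G^{-10j}=o(G^{-10j})$. All registers of lower levels are aligned, so their interaction with the chain is negligible by Case 1. The energy therefore drops by at least $G^{-10j}/4>\zeta^2\omega$, a contradiction.

Hence (3) applies. Distinct register values differ by at least 4, so a link with $X\ne X'$ adds at least $8k^6\omega$ to the bracket. The pin term is at most $k^6\omega$ in absolute value. So every link has $X=X'$, and all copies of each vertex's bit agree.

The bits thus define a cut. The pin term is at least $-2\omega$ times the size of this cut, with equality for suitable pin spins. A cut that is not maximum would put $\sigma$ at least $\frac32\zeta^2\omega$ above the minimum. So the cut is maximum.

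**Size.** Apply Lemma 5 with $H=1/(\zeta^2\omega)=k^6G^{6\mu+10k}$, which exceeds every site position. Then apply Lemma 1(b). Since $T\ge L^9$, we have $T^{-2}\le L^{-18}$, so a $(1-T^{-2})$-approximation yields a maximum cut. Moreover,
$$\log T=O(\mu\log k)=O(k\log^3k),$$
and the reduction takes time $T^{O(1)}=2^{o(k^3)}$. An algorithm as in the theorem would solve Max-Cut on $k^3$ vertices in time $2^{o(k^3)}$, contradicting ETH. ∎

## 6 Conclusions and Future Work

We have studied RevMax with one user and one item, and found that the timing of repetitions is by itself NP-hard. Any fixed accuracy can be reached in polynomial time. For accuracy $1-T^{-2}$ and any fixed $\beta$, the best possible running time under ETH is $2^{(\log T)^{3-o(1)}}$. The shape of forgetting matters here, since geometric memory admits a fully polynomial scheme.

These are worst-case results for long horizons. Our hard instances use tiny adoption probabilities and finely tuned prices. We have not shown that exact optimization is NP-hard for a fixed $\beta$, where we have only the ETH bound. It also remains to close the gap of $(\log\log T)^9$ in the exponent, and to determine the best dependence on $\epsilon$ when $\epsilon$ is much larger than $1/T$.
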